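\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\ecw}{\varepsilon_{\mathrm{cw}}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tv}{tv}

\title{The cost of small peak energy reductions for a fleet of trains\\ on randomly undulating tracks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rail operator who cuts the energy drawn by a fleet of trains during peak periods, while keeping every journey time, pays with a higher total consumption. Howlett, Kapsis and Pudney recently described the optimal strategies on level track. We determine, up to constant factors, how much better one can do on gently undulating track. Let $m$ trains run on separate non-steep tracks whose sections rise or fall independently at random. Suppose that the mean consumption per train must be cut by a small amount $\delta$ on each of $n$ well-separated peak intervals in the middle part of the journey. We prove that the least additional energy, per train and per interval, has expected value of order
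$$\min\{\delta^3,\ \delta^4+\delta^2/m+\delta^2/n\},$$
uniformly in $m$, $n$ and $\delta$. The lower bound applies to all driving strategies. On the same tracks, the best strategy that retains the level-track phase structure and the level-track relation between driving speeds has expected cost of order $\delta^3$. When $m,n\ge\delta^{-2}$ this cost can therefore be reduced by a factor of order $1/\delta$, and by no more.
\end{abstract}

\noindent\textit{MSC 2020:} 49K15, 60G17, 90B06, 93C95.

\noindent\textit{Key words and phrases:} train control, energy consumption constraints, track gradient, lower bounds, chaining, discrepancy.

\section{Introduction}
\label{s:int}

Electricity system operators pay large consumers to draw less energy at times of peak demand. Such a payment is worthwhile for a rail operator only if it exceeds the value of the additional energy needed to keep the trains on time. In this paper we find the order of magnitude of that additional energy, for small reductions, when the tracks undulate gently and at random. We will show that a large fleet on long journeys can use the hills to obtain a saving of an order that is available neither to a single train nor to a fleet on level track. We will also show that this order cannot be improved.

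\subsection{Application}

Howlett, Kapsis and Pudney~\cite{hkp} studied a fleet whose total consumption is limited on given time intervals. On level track they found that one weight $w_h\ge0$ for each interval coordinates the whole fleet. Each train ${\mathfrak T}_j$ has a single characteristic speed $\widehat V_j$, and its driving speed $V_{j,h}$ on interval $h$ satisfies
\begin{equation}
\label{e:rule}
1+w_h=\varphi'(\widehat V_j)/\varphi'(V_{j,h}),
\end{equation}
where $\varphi(v)$ is the power needed to overcome resistance at speed $v$. They name tracks with non-zero gradient as the subject of future work.

Without energy constraints, non-steep gradients under the \textit{speedhold} phase leave the optimal speed profile unchanged. The designer of a driver advice system might therefore hope to keep (\ref{e:rule}) on gently graded track and adjust only the switching points. Our results measure what is lost by doing so.

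\subsection{Preliminary problem description}

Suppose that $m$ identical trains travel on separate tracks during the period $[0,T]$, and that $n$ peak intervals are announced in advance. On every peak interval the fleet must use $m\delta$ less energy than it would under the unconstrained optimal strategies. Find the least possible increase $\eopt$ in total consumption, measured per train and per peak interval.

\begin{remark}
\label{r:scope}
Our assumptions are stated in Section~\ref{s:model}. The gradients are not steep and the tracks are level near their ends. The peak intervals and the gaps between them have comparable lengths. The periods before the first peak and after the last have lengths of order $n$. In the random model each section of each track goes up or down according to the toss of a fair coin. The operator knows all the gradients before choosing a strategy, so the randomness serves only to describe a typical terrain.
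\end{remark}

\subsection{Summary of the main results}

Table~\ref{t:1} gives the order of the additional energy under these assumptions. Each entry is both an upper and a lower bound, with constants that do not depend on $m$, $n$ or the sufficiently small number $\delta$. The last two rows are the main results. They hold in expectation, and with high probability when $m$ and $n$ are large. The first two rows are elementary benchmarks.

\begin{table}[ht]
\centering
\caption{Order of the least additional energy per train and per peak interval.}
\label{t:1}
\medskip
\begin{tabular}{|l|l|l|l|}\hline
Tracks & Strategies & Order & Theorem\\ \hline
level & all & $\delta^3$ & \ref{th:det}\\ \hline
most favourable & all & $\min\{\delta^3,\delta^2/n^2\}$ & \ref{th:det}\\ \hline
random & all & $\min\{\delta^3,\delta^4+\delta^2/m+\delta^2/n\}$ & \ref{th:main}\\ \hline
random & as in \cite{hkp}, with free switching points & $\delta^3$ & \ref{th:cw}\\ \hline
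\end{tabular}
\end{table}

The third row can be understood as follows. A train that runs $s$ metres ahead of its usual position covers a slightly different stretch of track during each peak. If $s$ is at most one section length, its peak consumption changes by a random amount of order $s$. By choosing which trains run ahead, the operator can obtain a mean saving of order $s/\sqrt N$ on each of $N$ consecutive peaks at once. The required change in speed has order $s/N$. With $s$ of order $\delta\sqrt N$, the cost per train and per interval is then of order $\delta^2/N$.

The number $N$ is limited to order $m$ by the number of trains available for selection, to order $n$ by the length of the journey, and to order $\delta^{-2}$ by the section length. Our lower bound shows that no strategy escapes any of these three limits.

\subsection{Structure of the paper}

Section~\ref{s:not} lists the notation. Section~\ref{s:lit} reviews earlier work and states the published results that we use. Section~\ref{s:model} describes the trains, the timetable and the tracks. In Section~\ref{s:ocp} we formulate the problem, state three theorems and prove them. Section~\ref{s:con} contains our conclusions.

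\section{Notation}
\label{s:not}

Quantities are identified with their numerical values in SI units, and each train has unit mass. We omit the index $j$ when discussing one train. We write
\begin{itemize}
\item position, speed and controls of train ${\mathfrak T}_j$: $x_j$, $v_j$, $u_{j,a}$, $u_{j,b}$,
\item resistance and gradient acceleration: $r(v)$, $g_j(x)$,
\item auxiliary functions: $\varphi(v)=vr(v)$, $L_W(v)=\varphi(W)+\varphi'(W)(v-W)$,
\item peak intervals: $(a_k,b_k)$ for $k=1,\ldots,n$,
\item energy used on the journey and on peak interval $k$: $J_j$, $E_{j,k}$,
\item quantities belonging to the nominal (unconstrained optimal) strategy: superscript $0$,
\item nominal driving speed: $V_j$,
\item offset and additional energy: $\xi_j=x_j-x_j^0$, $\Delta_j=J_j-J_j^0$.
\end{itemize}
An \textit{array} is an $m\times n$ matrix $\bfs=(s_{j,k})$ with rows $\bfs_j$. Its norm and the total variation of a row are
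$$
\|\bfs\|^2=\frac1{mn}\sum_{j,k}s_{j,k}^2,\qquad
\tv(\bfs_j)=|s_{j,1}|+\sum_{k=2}^n|s_{j,k}-s_{j,k-1}|.
$$
Note that $\|\bfs\|^2\le m^{-1}\sum_j\tv(\bfs_j)^2$. We put $y_+=\max\{y,0\}$.

The positive constants $c$ and $C$ may change from line to line. They depend only on the fixed data $r,H_a,H_b,V_-,V_+,\gamma,\gamma_0,\ell,\tau,\Lambda$ of Section~\ref{s:model}, as do numbered constants. We always assume $0<\delta\le\delta_0$, where $\delta_0\le1$ is a sufficiently small constant of the same kind.

\section{Literature review}
\label{s:lit}

The theory for a single train without energy constraints is presented in \cite{alb,khm,liu}. It identifies the optimal phases of \textit{maximum acceleration}, \textit{speedhold}, \textit{coast} and \textit{maximum brake}, and it covers tracks with gradients. Lemma~\ref{l:cost} below is a quantitative form of its simplest case. Speed profiles that respond to electricity tariffs have been computed numerically by D'Achiardi \textit{et al.}~\cite{dac} and by Pilo de la Fuente \textit{et al.}~\cite{pil}. Ambrus \textit{et al.}~\cite{amb} survey algorithms for constrained traction networks.

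\subsection{Driving strategies with energy consumption constraints}

Pam \textit{et al.}~\cite{pam} examined the reduction of traction power on high-speed trains at times of peak demand. Howlett, Pudney and Albrecht~\cite{hpa} optimized the switching points of those strategies, and Kapsis \textit{et al.}~\cite{kap} treated fleets with simplified train models. Howlett, Kapsis and Pudney then found better strategies, for one train in \cite{hkp1} and for a fleet in \cite{hkp}. Each train enters a peak interval above its driving speed and leaves it below, and so draws on its kinetic energy. These two papers are the closest to ours. They give necessary conditions and numerical solutions on level track. We know of no earlier bounds for the optimal cost that are uniform in the numbers of trains and intervals.

\begin{example}
\label{ex:1}
In \cite[Table 1]{hkp}, one train on level track has an unconstrained peak consumption of about $675$ J per kilogram. Reductions of $\delta=275$, $475$ and $675$ increase the total consumption by $10$, $51$ and $161$ respectively. The ratios of these increases to $\delta^3$ are about $4.8\times10^{-7}$, $4.8\times10^{-7}$ and $5.2\times10^{-7}$. Thus the benchmark order $\delta^3$ is already visible in the published figures. $\hfill\Box$
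\end{example}

\subsection{Methods from probability and discrepancy theory}

An offset that is costly to vary, and that is rewarded by a random terrain, resembles an elastic line in a random potential. The balance between elastic cost and a sum of $N$ random forces is the collective pinning argument of Larkin and Ovchinnikov~\cite{lar}, and it suggests our term $\delta^4$. Related models are analysed in \cite{dem,fyo,ott}, the last with ideas from chaining. Those models minimize one total energy, whereas our $m$ trains must jointly satisfy $n$ separate inequalities. The resulting limit on $N$ in terms of $m$ is analogous to the capacity of a perceptron \cite{cov,gar}. The net argument in Lemma~\ref{l:select} is of the kind used to prove Kashin's theorem~\cite{kas}.

Besides textbook inequalities we use the following results. In each, $K$ is an absolute constant.

\begin{enumerate}
\item[(P1)] \textit{Rounding} \cite{lsv,spe}. If a matrix $M$ has at most $N$ rows and entries in $[-1,1]$, and a vector $y$ has entries in $[0,1]$, then some vector $y'$ with entries in $\{0,1\}$ satisfies $\|M(y-y')\|_\infty\le K\sqrt N$.

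\item[(P2)] \textit{Random matrices} \cite[Theorem 4.4.5]{ver}. Suppose that a matrix has at most $m$ rows and $m$ columns, and independent entries in $[-1,1]$ with mean zero. Then its operator norm is at most $K\sqrt m$ with probability at least $1-2e^{-m}$.

\item[(P3)] \textit{Finner's inequality} \cite{fin}. If $f_1,\ldots,f_n\ge0$ are functions of independent random variables, and each variable affects at most three of them, then $\Ex\prod_k f_k\le\prod_k(\Ex f_k^3)^{1/3}$.

\item[(P4)] \textit{Monotone functions} \cite[Theorem 2.7.5]{vdv}. For every probability measure on $\mathbb R$ and every $u>0$, the non-decreasing functions with values in $[0,1]$ can be covered by at most $e^{K/u}$ balls of radius $u$ in $L^2$.

\item[(P5)] \textit{Dudley's inequality} \cite[Theorem 8.1.6]{ver}. Let $Z$ be a continuous random process on a metric space with metric $D$, diameter $D_*$ and finite covering numbers ${\mathcal N}(u)$. Suppose that $\Ex e^{t[Z(s)-Z(s')]}\le e^{t^2D(s,s')^2}$ for all $s,s'$ and all real $t$. Then for each $z\ge0$, with probability at least $1-2e^{-z^2}$,
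$$
\sup_{s,s'}|Z(s)-Z(s')|\le K\Big[\int_0^{D_*}\sqrt{\log{\mathcal N}(u)}\,du+zD_*\Big].
$$
\end{enumerate}

\section{The basic train model}
\label{s:model}

As in \cite{hkp}, time is the independent variable and each train obeys
\begin{equation}
\label{e:motion}
\dot x=v,\qquad \dot v=u_a-u_b-r(v)+g(x),\qquad 0\le u_a\le H_a(v),\quad 0\le u_b\le H_b(v).
\end{equation}
We use the Davis resistance $r(v)=r_0+r_1v+r_2v^2$ with $r_0>0$, $r_1,r_2\ge0$ and $r_1+r_2>0$. The bound $H_a$ is positive, non-increasing and locally Lipschitz on $(0,\infty)$, which allows $H_a(v)=A/v$. The bound $H_b$ is positive and continuous on $[0,\infty)$.

A \textit{strategy} consists of measurable controls and an absolutely continuous solution with $v\ge0$, $(x,v)(0)=(0,0)$ and $(x,v)(T)=(X,0)$. No energy is recovered from braking. By (\ref{e:motion}), the energy used between times $a$ and $b$ is
\begin{equation}
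\label{e:energy}
\int_a^b u_av\,dt=\int_a^b[\varphi(v)+u_bv]\,dt+\tfrac12[v(b)^2-v(a)^2]-\int_{x(a)}^{x(b)}g(x)\,dx.
\end{equation}

Fix speeds $0<V_-\le V_+$ and a gradient bound $\gamma>0$ with $\gamma<r(V_-)$ and $\gamma<H_a(V_+)-r(V_+)$. This says that gradients with $|g|\le\gamma$ are not steep at speeds in $[V_-,V_+]$. Choose $\kappa\in(0,V_-/2)$ so that
\begin{equation}
\label{e:kappa}
r(v)-\gamma\ge2\kappa\quad\text{and}\quad H_a(v)-r(v)-\gamma\ge2\kappa\qquad\text{for }V_--\kappa\le v\le V_++\kappa.
\end{equation}
Choose $\bar v$ with $r(\bar v)>H_a(\bar v)+\gamma$. No strategy exceeds the speed $\bar v$ when $|g|\le\gamma$. We also define two constant times
$$
S=\int_0^{V_++\kappa}\Big[\frac1{r(v)}+\frac1{H_a(v)-r(v)}\Big]dv,\qquad S_1=S(1+\bar v/V_-).
$$

\subsection{The timetable and the nominal strategies}

Fix $\tau>0$ and $\Lambda\ge1$. We assume that every length $b_k-a_k$ and every gap $a_{k+1}-b_k$ lies in $[\tau,\Lambda\tau]$, and that
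\begin{equation}
\label{e:lead}
a_1-S_1\in[n\tau,\Lambda n\tau],\qquad T-S_1-b_n\in[n\tau,\Lambda n\tau].
\end{equation}
In particular $T\le Cn$.

The \textit{nominal strategy} with driving speed $V$ is the classical level-track strategy of duration $T$. It consists of \textit{maximum acceleration} to $V$, \textit{speedhold}, \textit{coast} to the speed $U(V)=V-\varphi(V)/\varphi'(V)$, and \textit{maximum brake}. We assume that $X_j$ is the distance covered by the nominal strategy for some $V_j\in[V_-,V_+]$. The distances may differ from train to train. By the choice of $S$ we have $v_j^0=V_j$ on $[S,T-S]$.

\subsection{The tracks}

A track is \textit{admissible} if $g_j:\mathbb R\to[-\gamma,\gamma]$ is piecewise continuous and vanishes outside $[\bar vS,X_j-\bar vS]$. Every strategy is then on level track for its first and last $S$ seconds. The nominal speed profile is feasible on every admissible track.

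Fix $\gamma_0\in(0,\gamma]$ and a length $\ell>0$ with $3\ell\le V_-\tau$. The intervals $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$, are called \textit{sections}. The tracks are \textit{randomly undulating} if $g_j=\pm\gamma_{j,i}$ on each section contained in $[\bar vS,X_j-\bar vS]$ and $g_j=0$ elsewhere. Here the magnitudes $\gamma_{j,i}\in[\gamma_0,\gamma]$ are arbitrary given numbers, and all the signs are independent and equally likely to be positive or negative. By (\ref{e:lead}), every section that meets $[x_j^0(a_1),x_j^0(b_n)+\ell]$ carries a random sign.

\section{The optimal control problem}
\label{s:ocp}

\begin{problem}
\label{p:1}
Call a set of strategies for the $m$ trains feasible if
$$
\sum_{j=1}^mE_{j,k}\le{\mathcal Q}_k:=\sum_{j=1}^mE^0_{j,k}-m\delta\qquad\text{for each }k=1,\ldots,n.
$$
Find the infimum $\eopt$ of the mean additional energy $\eps=(mn)^{-1}\sum_j\Delta_j$ over all feasible fleet strategies.
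\end{problem}

This is Problem~1 of \cite{hkp}, with gradients, for a particular choice of limits. The times $a_k,b_k$ divide $[0,T]$ into $2n+1$ intervals. We call a fleet strategy a \textit{common-weight strategy} if there are weights $w_h\ge0$ and speeds $\widehat V_j>0$ with the following property. On interval $h$, each train ${\mathfrak T}_j$ uses at most four phases, and each phase is \textit{maximum acceleration}, \textit{coast}, \textit{maximum brake}, or \textit{speedhold} at a speed $V_{j,h}$ satisfying (\ref{e:rule}). The weights, speeds and switching times may all depend on the gradients. This class contains the strategies described in \cite{hkp}. Let $\ecw$ be the infimum of $\eps$ over feasible common-weight strategies.

The following theorems hold under the assumptions of Section~\ref{s:model}, for all $m,n\ge1$ and all $\delta\in(0,\delta_0]$.

\begin{theorem}
\label{th:det}
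For all admissible tracks,
$$c\min\{\delta^3,\delta^2/n^2\}\le\eopt\le\ecw\le C\delta^3.$$
On level tracks $\eopt\ge c\delta^3$. There are admissible tracks with $\eopt\le C\min\{\delta^3,\delta^2/n^2\}$.
\end{theorem}

\begin{theorem}
\label{th:main}
Let the tracks be randomly undulating and put
$$\Phi=\min\{\delta^3,\ \delta^4+\delta^2/m+\delta^2/n\}.$$
Then $\eopt\ge c\Phi$ with probability at least $1-2e^{-cn}$, and $\eopt\le C\Phi$ with probability at least $1-Ce^{-cm}$. Moreover $c\Phi\le\Ex\,\eopt\le C\Phi$.
\end{theorem}

\begin{theorem}
\label{th:cw}
Let the tracks be randomly undulating. Then $\ecw\ge c\delta^3$ with probability at least $1-2e^{-cn}$, and $c\delta^3\le\Ex\,\ecw\le C\delta^3$. With probability at least $1-Ce^{-c\min\{m,n\}}$, the ratio $\ecw/\eopt$ lies between two positive constant multiples of
$$\max\big\{1,\ \min\{m\delta,\ n\delta,\ 1/\delta\}\big\}.$$
\end{theorem}

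\subsection{The cost of leaving the nominal strategy}

\begin{lemma}
\label{l:cost}
Every strategy on an admissible track satisfies
$$\int_0^{T-S}\dot\xi^2\,dt+\xi(T-S)^2\le C\Delta.$$
If the strategy is nominal outside $[S,T-S]$ and does not brake on $[S,T-S]$, then also $\Delta\le C\int_0^T\dot\xi^2\,dt$.
\end{lemma}

\begin{proof}
Put
$$\rho_W(v)=\varphi(v)-L_W(v)=(v-W)^2[r_1+r_2(v+2W)].$$
The integral $\int_0^TL_V(v)\,dt$ is the same for all strategies. Hence, by (\ref{e:energy}), $\Delta$ is the amount by which $\int_0^T[\rho_V(v)+u_bv]\,dt$ exceeds its nominal value. This proves the second assertion. For the first we consider two periods separately.

\medskip\noindent\textbf{The period $[0,T-S]$.} The nominal strategy does not brake, so it is enough to show that $\rho_V(v)-\rho_V(v^0)\ge c\dot\xi^2$. This is clear when $v^0=V$. During the nominal acceleration phase the track is level and $\dot v\le H_a(v)-r(v)$, so $v\le v^0\le V$. For $y\in[v,v^0]$ we have $-\rho_V'(y)=\varphi'(V)-\varphi'(y)\ge c(v^0-y)$. Integration over $y$ gives the claim.

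\medskip\noindent\textbf{The period $[T-S,T]$.} Consider any motion $\sigma$ on level track during this period, with arbitrary initial speed and with $v(T)=0$. For $|W-V|\le\kappa$ put $I_W(\sigma)=\int_{T-S}^T[\rho_W(v)+u_bv]\,dt$. Let $\sigma_W$ be the motion that holds speed $W$, coasts to $U(W)$ and then brakes fully. We claim that $\sigma_W$ minimizes $I_W$.

For $p\ge0$ define
$$
q_p(v)=\min_{0\le b\le H_b(v)}\frac{\rho_W(v)-p+bv}{r(v)+b}.
$$
When $p=0$ the fraction equals $v-L_W(v)/[r(v)+b]$. It is least at $b=0$ if $v\ge U(W)$, and at $b=H_b(v)$ otherwise. Therefore $I_W(\sigma_W)=\int_0^Wq_0\,dv$.

For a general $\sigma$ let $y=\min\{W,\max v\}$ and $p=\rho_W(y)$. Then $\rho_W(v)\ge p$ throughout the period. After the last time at which $v=y$ we have $v\le y$ and $q_p(v)\ge0$, and so
$$\rho_W(v)-p+u_bv\ge q_p(v)[r(v)+u_b]\ge-q_p(v)\dot v.$$
Also $q_p\ge q_0-p/r$ on $[0,y]$, while $q_0-p/r\le0$ on $[y,W]$. Since $S\ge\int_0^Wdv/r$, we obtain
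$$
I_W(\sigma)\ge pS+\int_0^yq_p\,dv\ge pS+\int_0^W\Big(q_0-\frac pr\Big)dv\ge I_W(\sigma_W),
$$
which proves the claim.

Now let $\sigma$ be the final part of the given strategy, and let $Y$ and $Y_W$ be the distances covered by $\sigma$ and $\sigma_W$. Up to an additive constant, $I_V-I_W$ is the distance covered multiplied by $\varphi'(W)-\varphi'(V)$. Using the claim first for $V$ and then for $W$ gives
\begin{equation}
\label{e:end}
I_V(\sigma)-I_V(\sigma_V)\ge I_V(\sigma)-I_V(\sigma_W)\ge[\varphi'(W)-\varphi'(V)](Y-Y_W).
\end{equation}
The distance
$$
Y_W=WS-\int_0^{U(W)}\frac{(W-v)\,dv}{r(v)+H_b(v)}-\int_{U(W)}^W\frac{(W-v)\,dv}{r(v)}
$$
is a Lipschitz function of $W$, and $|Y-Y_V|\le\bar vS$. Take $W=V+c(Y-Y_V)$ with $c$ so small that $|W-V|\le\kappa$ and $|Y_W-Y_V|\le\frac12|Y-Y_V|$. The right side of (\ref{e:end}) is then at least a constant multiple of $(Y-Y_V)^2=\xi(T-S)^2$.
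\end{proof}

In particular the nominal strategy is optimal when there are no energy constraints.

\subsection{The energy saved on a peak interval}

For a shift $s\in\mathbb R$, call $\Gamma_{j,k}(s)=[x_j^0(a_k)+s,\ x_j^0(b_k)+s]$ a \textit{stretch} of track $j$. The additional work done by gravity on the shifted stretch is
\begin{equation}
\label{e:F}
F_{j,k}(s)=\int_{\Gamma_{j,k}(s)}g_j-\int_{\Gamma_{j,k}(0)}g_j
=\int_{x_j^0(b_k)}^{x_j^0(b_k)+s}g_j-\int_{x_j^0(a_k)}^{x_j^0(a_k)+s}g_j .
\end{equation}
The symmetric difference of $\Gamma_{j,k}(s)$ and $\Gamma_{j,k}(s')$ has length at most $C\min\{|s-s'|,1\}$. Hence
\begin{equation}
\label{e:lip}
|F_{j,k}(s)-F_{j,k}(s')|\le C\min\{|s-s'|,1\}.
\end{equation}
Subtracting two instances of (\ref{e:energy}) gives, for each train,
\begin{equation}
\label{e:save}
E_k^0-E_k=F_k(\xi(a_k))+\tfrac12[v(a_k)^2-v(b_k)^2]-\int_{a_k}^{b_k}u_bv\,dt+R_k,\qquad |R_k|\le C\int_{a_k}^{b_k}|\dot\xi|\,dt.
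\end{equation}
Here $R_k$ is the sum of $\int_{a_k}^{b_k}[\varphi(V)-\varphi(v)]\,dt$ and the integral of $g$ from $x^0(b_k)+\xi(a_k)$ to $x^0(b_k)+\xi(b_k)$.

For an array $\bfs$ we define $G_k(\bfs)=m^{-1}\sum_jF_{j,k}(s_{j,k})$. Each fleet strategy determines an array of offsets $\bfxi=(\xi_j(a_k))$.

\begin{lemma}
\label{l:save}
Suppose that a feasible fleet strategy on admissible tracks has $\eps\le\eps_0\le1$. Then
$$
\frac1n\sum_k[\delta-G_k(\bfxi)]_+\le C\eps_0^{1/3}
\qquad\text{and}\qquad
\frac1m\sum_j\tv(\bfxi_j)^2\le Cn^2\eps_0 .
$$
\end{lemma}

\begin{proof}
On $[a_k,b_k]$ we have $\dot\xi=v-V$, and $|\dot v|\le C$ whenever $|v-V|\le\kappa$. Thus $f=\min\{|\dot\xi|,\kappa\}$ has a Lipschitz constant $C$, which we may take to be at least $\kappa/\tau$. It follows that $f\ge f(a_k)/2$ for a time $f(a_k)/(2C)$ after $a_k$, and similarly before $b_k$. Since $|\dot\xi|\le(\bar v/\kappa)f$, we obtain
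$$
|\dot\xi(a_k)|^3+|\dot\xi(b_k)|^3\le C\int_{a_k}^{b_k}\dot\xi^2\,dt.
$$
Feasibility and (\ref{e:save}) imply
$$
[\delta-G_k(\bfxi)]_+\le\frac Cm\sum_j\Big[|\dot\xi_j(a_k)|+|\dot\xi_j(b_k)|+\int_{a_k}^{b_k}|\dot\xi_j|\,dt\Big].
$$
By H\"older's inequality and Lemma~\ref{l:cost}, the average over $k$ is at most $C(\eps_0^{1/3}+\eps_0^{1/2})$. This proves the first bound. The second follows from $\tv(\bfxi_j)\le\int_0^{T-S}|\dot\xi_j|\,dt\le C(n\Delta_j)^{1/2}$.
\end{proof}

\subsection{Bounds that hold on every track}
\label{ss:det}

We will use the following observation in our constructions. Suppose that $\xi$ vanishes outside $[S,T-S]$, has a Lipschitz derivative, and satisfies
\begin{equation}
\label{e:real}
|\dot\xi|\le\kappa,\qquad|\ddot\xi|\le2\kappa.
\end{equation}
By (\ref{e:kappa}), the control $u_a=\ddot\xi+r(V+\dot\xi)-g(x^0+\xi)$ is then allowed on $[S,T-S]$. Hence $x^0+\xi$ defines a strategy to which the second part of Lemma~\ref{l:cost} applies.

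\begin{proof}[Proof of Theorem~\ref{th:det}]
\textbf{The lower bounds.} We need only consider feasible strategies with $\eps\le1$. Lemma~\ref{l:save} and (\ref{e:lip}) give
$$\delta\le C\|\bfxi\|+C\eps^{1/3}\le Cn\sqrt\eps+C\eps^{1/3}.$$
Therefore $\eps\ge c\min\{\delta^3,\delta^2/n^2\}$. On level tracks $G_k=0$ and so $\delta\le C\eps^{1/3}$.

\medskip\noindent\textbf{The upper bound for $\ecw$.} We use the transitions of \cite{hkp1,hkp}, with all weights equal to zero and $\widehat V_j=V_j$. Let $z=\delta/(\kappa V_-)$. Each train begins \textit{maximum acceleration} at time $a_k-z$, changes to \textit{coast} at $a_k$, and resumes \textit{speedhold} when $v=V$. For small $\delta$ we have $2\kappa\le|\dot v|\le C$ during these phases. Thus $v(a_k)\ge V+2\kappa z$, the manoeuvre lasts at most $Cz$, and the distance gained is at most $Cz^2$.

The train later begins to \textit{coast} at time $b_k-z'$, changes to \textit{maximum acceleration} at $b_k$, and resumes \textit{speedhold} when $v=V$. The distance lost is continuous in $z'$, vanishes at $z'=0$, and is at least $\kappa z'^2$. Hence some $z'\le Cz$ restores $\xi=0$. By (\ref{e:lip}) and (\ref{e:save}), the saving is at least $2\kappa V_-z-Cz^2\ge\delta$. By Lemma~\ref{l:cost}, each peak interval contributes at most $Cz^3$ to $\Delta$.

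\medskip\noindent\textbf{The favourable tracks.} Put $g=-\gamma$ on each interval $[x^0(a_k),x^0(a_k)+\ell]$, put $g=\gamma$ on each interval $[x^0(b_k),x^0(b_k)+\ell]$, and put $g=0$ elsewhere. Then $F_k(s)=\delta$ for $s=\delta/(2\gamma)\le\ell$. Let $\xi$ rise from $0$ to $s$ along a cosine arc on $[a_1-n\tau,a_1]$, remain constant until $b_n$, and fall in the same way on $[b_n,b_n+n\tau]$. Then (\ref{e:real}) holds, every saving equals $\delta$, and $\Delta\le C\delta^2/n$. Hence $\eps\le C\delta^2/n^2$.
\end{proof}

From now on the tracks are randomly undulating.

\subsection{Selecting the trains that run ahead}

\begin{lemma}
\label{l:select}
There is a constant $c_1\in(0,1)$ with the following property. Fix an integer $N$ with $1\le N\le c_1m$, a set ${\mathcal I}$ of at least $m/3$ trains, a set ${\mathcal K}$ of at most $N$ peak intervals, and shifts $s_k\in(0,\ell]$ for $k\in{\mathcal K}$. With probability at least $1-Ce^{-cm}$ there is a subset ${\mathcal I}'\subset{\mathcal I}$ such that
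$$
\frac1m\sum_{j\in{\mathcal I}'}F_{j,k}(s_k)\ge\frac{c_1s_k}{\sqrt N}\qquad\text{for every }k\in{\mathcal K}.
$$
\end{lemma}

\begin{proof}
We may assume that ${\mathcal K}$ is not empty. Define a matrix by $M_{k,j}=F_{j,k}(s_k)/(2\gamma s_k)\in[-1,1]$ for $k\in{\mathcal K}$ and $j\in{\mathcal I}$. Consider the last expression in (\ref{e:F}). On any one track, the ranges of integration have length at most $\ell$ and are at least $2\ell$ apart. Thus each entry of $M$ is a linear combination of at most four signs, and different entries involve different signs. The absolute values of the coefficients in an entry add to at least $\gamma_0/\gamma$. The entries are therefore independent, with mean zero and variance at least $\gamma_0^2/(4\gamma^2)$.

For a fixed unit vector $w$, the variables $(M^{\mathsf T}w)_j$ are independent. Each is a linear combination of signs, with variance $\nu_j^2\ge\gamma_0^2/(4\gamma^2)$ and fourth moment at most $3\nu_j^4$. The Paley--Zygmund inequality and symmetry show that $(M^{\mathsf T}w)_j\ge\nu_j/2$ with probability at least $3/32$. By Hoeffding's inequality there is a constant $c_2>0$ such that
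$$
f(w):=\sum_{j\in{\mathcal I}}[(M^{\mathsf T}w)_j]_+\ge2c_2m
$$
with probability at least $1-e^{-cm}$.

On the event in (P2), the function $f$ has Lipschitz constant $Km$. The unit sphere has a $(c_2/K)$-net with at most $e^{CN}$ points. If $c_1$ is small, a union bound shows that with probability at least $1-Ce^{-cm}$ we have $f(w)\ge c_2m\|w\|_2$ for all $w$. On this event the minimax theorem gives
$$
\max_{y\in[0,1]^{\mathcal I}}\ \min_{k\in{\mathcal K}}(My)_k=\min\Big\{f(w):w\ge0,\ \sum_kw_k=1\Big\}\ge\frac{c_2m}{\sqrt N}.
$$
Round a maximizing $y$ by (P1). The loss in each row is at most $K\sqrt N$, which is at most $c_2m/(2\sqrt N)$ if $c_1\le c_2/(2K)$. The rounded vector is the indicator of a suitable set ${\mathcal I}'$, provided that also $c_1\le\gamma c_2$.
\end{proof}

\subsection{A feasible strategy of the optimal order}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
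Put $c_3=\min\{c_1,1/2,(c_1\ell/2)^2\}$ and
$$
N=\big\lfloor c_3\min\{m,n,\delta^{-2}\}\big\rfloor,\qquad s=2\delta\sqrt N/c_1\le\ell.
$$
Let $N_0\ge1$ be a constant chosen below. If $N<N_0$ then $\Phi\ge c\delta^3$, and Theorem~\ref{th:det} suffices. Assume $N\ge N_0$. Then $m\ge2$, and we can divide the fleet into an \textit{even} group and an \textit{odd} group, each with at least $m/3$ trains.

\medskip\noindent\textbf{The offsets.} Let $\theta(u)=\cos^2(\pi u/2)$ for $|u|<1$ and $\theta(u)=0$ otherwise. Define
$$
\theta_i(t)=\theta\Big(\frac{t-a_1}{N\tau}-i\Big),\qquad i=0,1,\ldots,\Big\lceil\frac{a_n-a_1}{N\tau}\Big\rceil.
$$
These functions add to $1$ on $[a_1,a_n]$. They vanish outside $[S,T-S]$, by (\ref{e:lead}) and $2N\le n$. Since $a_{k+1}-a_k\ge2\tau$, the set ${\mathcal K}_i=\{k:\theta_i(a_k)>0\}$ has at most $N$ elements.

For each $i$ apply Lemma~\ref{l:select} to ${\mathcal K}_i$, the shifts $s\theta_i(a_k)$, and the group with the parity of $i$. If a suitable subset exists, call it ${\mathcal I}_i$. Otherwise put ${\mathcal I}_i=\emptyset$ and call every $k\in{\mathcal K}_i$ \textit{exceptional}. Define
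$$
\xi_j=s\sum_{i:\,j\in{\mathcal I}_i}\theta_i.
$$
At each time at most one term of this sum is non-zero. Since $F_{j,k}(0)=0$, it follows that
$$G_k(\bfxi)=\sum_i\frac1m\sum_{j\in{\mathcal I}_i}F_{j,k}(s\theta_i(a_k)).$$
This is non-negative for every $k$, and it is at least $c_1s/\sqrt N=2\delta$ unless $k$ is exceptional.

We have $|\dot\xi_j|\le C\delta/\sqrt N$ and $|\ddot\xi_j|\le C\delta$. By (\ref{e:save}), the mean saving on peak interval $k$ is at least $G_k(\bfxi)-C\delta/\sqrt N$. Choose $N_0$ so that the last term is at most $\delta$ in magnitude. Every constraint that is not exceptional is then satisfied.

\medskip\noindent\textbf{The exceptional intervals.} Let $y=3\delta/V_-$. For each exceptional $k$, add
$$
(y-\kappa|t-a_k|)_+-(y-\kappa|t-b_k|)_+
$$
to the speed of every train. This function has integral zero. For small $\delta$ the corrections do not overlap, they do not affect other peak intervals, and (\ref{e:real}) holds. In (\ref{e:save}) the kinetic term increases by at least $V_-y=3\delta$. The term $F_k$ and the bound for $R_k$ change by at most $Cy^2$. The mean saving is now at least $-\delta+3\delta-C\delta^2\ge\delta$, so the fleet strategy is feasible.

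\medskip\noindent\textbf{The cost.} If there are $B$ exceptional intervals, Lemma~\ref{l:cost} gives
$$
\eps\le C\delta^2/N+C\delta^3B/n\le C(\delta^4+\delta^2/m+\delta^2/n)+C\delta^3B/n.
$$
Each $k$ belongs to at most two sets ${\mathcal K}_i$, so $\Ex B\le Cne^{-cm}\le Cn/m$. By Markov's inequality, $B\le n/m$ with probability at least $1-Ce^{-cm}$. Combining these estimates with $\eopt\le C\delta^3$ proves both upper bounds.
\end{proof}

\subsection{Reduction to separated arrays}

We now turn to the lower bounds. A large saving on one peak interval cannot make up for a shortfall on another. To use this fact, put $\chi(y)=\max\{-\delta,\min\{y,\delta\}\}$ and define
$$
Z(\bfs)=\frac1n\sum_{k=1}^n\chi(G_k(\bfs)).
$$
An array is \textit{separated} if $s_{j,k}-s_{j,k-1}\ge-\ell$ for all $j$ and all $k\ge2$. For each $j$, the stretches $\Gamma_{j,k}(s_{j,k})$ of a separated array are at least $2\ell$ apart. Thus no section meets two of them.

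\begin{lemma}
\label{l:sep}
There is a constant $c_4\in(0,1)$ with the following property. If a feasible fleet strategy has $\eps\le\eps_0\le c_4\delta^3$, then there is a separated array $\bfs$ with $Z(\bfs)\ge\delta/2$,
\begin{equation}
\label{e:class}
\frac1m\sum_j\tv(\bfs_j)^2\le Cn^2\eps_0,
\end{equation}
and $\tv(\bfs_j-\bfxi_j)\le C\Delta_j$ for every $j$.
\end{lemma}

\begin{proof}
For one train put $\omega_k=\xi(a_k)-\xi(a_{k-1})$ for $k\ge2$, and define
$$
z_1=0,\qquad z_k=(z_{k-1}-\ell-\omega_k)_+,\qquad s_k=\xi(a_k)+z_k.
$$
Then $s_k-s_{k-1}\ge-\ell$, with equality whenever $z_k>0$. Moreover
$$z_k-z_{k-1}\le(|\omega_k|-\ell)_+\le\min\{|\omega_k|,\omega_k^2/\ell\}.$$
The sequence $z$ is non-negative and starts at zero, so its total variation is at most twice the sum of its increases. Lemma~\ref{l:cost} gives $\sum_{k\ge2}\omega_k^2\le C\Delta$. Therefore
$$\tv(\bfs_j-\bfxi_j)\le\min\{2\tv(\bfxi_j),\,C\Delta_j\},$$
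and (\ref{e:class}) follows from Lemma~\ref{l:save}.

At most $\tv(\bfs_j)/\ell$ entries of row $j$ have been changed. By (\ref{e:lip}) and (\ref{e:class}) we have $n^{-1}\sum_k|G_k(\bfs)-G_k(\bfxi)|\le C\sqrt{\eps_0}$. Since $\chi(y)\ge\delta-(\delta-y)_+$, Lemma~\ref{l:save} gives $Z(\bfs)\ge\delta-C\eps_0^{1/3}$. This is at least $\delta/2$ when $c_4$ is small.
\end{proof}

We also need a covering estimate. For all $d,u>0$,
\begin{equation}
\label{e:cover}
\Big\{\bfs:\frac1m\sum_j\tv(\bfs_j)\le nd\Big\}\ \text{ is covered by at most $e^{Cmnd/u}$ balls of radius $u$.}
\end{equation}
To see this, list the rows of $\bfs$ one after another. The resulting sequence, started from zero, has total variation at most $2mnd$. It is therefore the difference of two non-decreasing sequences with values in $[0,2mnd]$. Now apply (P4) to the uniform measure on $mn$ points.

\subsection{The chaining estimate}

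\begin{lemma}
\label{l:chain}
There is a constant $c_5>0$ with the following property. Let ${\mathcal C}$ be a non-random set of separated arrays that contains the zero array and on which $\|\bfs\|\le R$. Suppose that, for every $u>0$, it can be covered by at most $e^{mnd/u}$ balls of radius $u$. Put $u_*=\min\{1,\delta\sqrt m,R\}$. If
\begin{equation}
\label{e:crit}
d\,u_*\le c_5\delta^2,
\end{equation}
then $\sup_{\mathcal C}Z<\delta/2$ with probability at least $1-2e^{-cn}$.
\end{lemma}

\begin{proof}
Fix $\bfs,\bfs'\in{\mathcal C}$. The difference $G_k(\bfs)-G_k(\bfs')$ is a linear combination of signs. By the observation that gave (\ref{e:lip}), the absolute values of the coefficients from track $j$ add to at most $(C/m)\min\{|s_{j,k}-s'_{j,k}|,1\}$. The sum of the squares of all the coefficients is therefore at most
$$
\nu_k^2=\frac C{m^2}\sum_j\min\{|s_{j,k}-s'_{j,k}|^2,1\}.
$$
Let $Y_k=\chi(G_k(\bfs))-\chi(G_k(\bfs'))$. Reversing every sign changes $Y_k$ to $-Y_k$. Also $|Y_k|\le2\delta$ and $|Y_k|\le|G_k(\bfs)-G_k(\bfs')|$. Hence, for all real $t$,
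$$
\Ex e^{tY_k}=\Ex\cosh(tY_k)\le\exp\big(\tfrac12t^2\min\{4\delta^2,\nu_k^2\}\big).
$$

By the first expression in (\ref{e:F}), $Y_k$ depends only on sections that meet $\Gamma_{j,k}(s_{j,k})$, $\Gamma_{j,k}(s'_{j,k})$ or $\Gamma_{j,k}(0)$ on some track $j$. The three arrays involved are separated, so each sign affects at most three of the $Y_k$. From (P3) we obtain
$$
\log\Ex e^{t[Z(\bfs)-Z(\bfs')]}\le\frac{3t^2}{2n^2}\sum_k\min\{4\delta^2,\nu_k^2\}
\le\frac{Ct^2}{mn}\min\{m\delta^2,\,1,\,\|\bfs-\bfs'\|^2\}.
$$
As $\|\bfs-\bfs'\|\le2R$, the hypothesis of (P5) holds for the metric
$$D(\bfs,\bfs')=C(mn)^{-1/2}\min\{\|\bfs-\bfs'\|,u_*\}.$$
Requiring the centres of covering balls to lie in ${\mathcal C}$ at most doubles their radius. Since $Z$ vanishes at the zero array, (P5) gives
$$
\sup_{\mathcal C}Z\le\frac C{\sqrt{mn}}\Big[\int_0^{u_*}\Big(\frac{2mnd}u\Big)^{1/2}du+zu_*\Big]\le C\sqrt{d\,u_*}+\frac{Cz\delta}{\sqrt n}
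$$
with probability at least $1-2e^{-z^2}$. Take $c_5$ small and let $z$ be a small constant multiple of $\sqrt n$.
\end{proof}

\subsection{The lower bound for all strategies}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Let $\eps_0=c_0\Phi$, where $c_0\le c_4$ is to be chosen. Let ${\mathcal C}$ be the set of separated arrays satisfying (\ref{e:class}). By (\ref{e:cover}) we may take $d=C\sqrt{\eps_0}$ and $R=Cn\sqrt{\eps_0}$ in Lemma~\ref{l:chain}. Then
$$
d\,u_*\le C\min\{\sqrt{\eps_0},\ \delta\sqrt{m\eps_0},\ n\eps_0\}.
$$
At least one of the inequalities
$$\eps_0\le3c_0\delta^4,\qquad\eps_0\le3c_0\delta^2/m,\qquad\eps_0\le3c_0\delta^2/n$$
holds. Using the corresponding term of the minimum, we find $d\,u_*\le C\sqrt{c_0}\,\delta^2$. Thus (\ref{e:crit}) holds when $c_0$ is small. With probability at least $1-2e^{-cn}$, no array in ${\mathcal C}$ has $Z\ge\delta/2$. On this event, Lemma~\ref{l:sep} shows that no feasible fleet strategy has $\eps\le\eps_0$.

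The bound for the expectation follows when $n$ exceeds a constant. For the remaining values of $n$, Theorem~\ref{th:det} gives $\eopt\ge c\delta^3\ge c\Phi$ for every choice of signs.
\end{proof}

\subsection{The lower bound for common-weight strategies}

The relation (\ref{e:rule}) forces the trains to move ahead or fall behind together, except during their transitions. The set of possible offsets is therefore smaller, and Lemma~\ref{l:chain} gives a stronger bound.

\begin{proof}[Proof of Theorem~\ref{th:cw}]
Let $\eps_0=c_0\delta^3$, where $c_0\le c_4$ is to be chosen. Suppose that a feasible common-weight strategy has $\eps\le\eps_0$. Choose a reference train, indicated by the subscript $*$, with $\Delta_*\le n\eps_0$.

\medskip\noindent\textbf{The transitions.} Let $\Omega_j$ be the set of times in $[S,T-S]$ at which ${\mathfrak T}_j$ is not in a \textit{speedhold} phase. Put $y=\eps_0^{1/3}$, which we may assume is less than $\kappa$. In a phase other than \textit{speedhold}, (\ref{e:kappa}) shows that $\dot v_j$ has one sign and magnitude at least $2\kappa$ whenever $|v_j-V_j|\le\kappa$. During that phase the speed crosses the band $|v_j-V_j|\le y$ at most once, and spends a time of at most $y/\kappa$ in it. By Lemma~\ref{l:cost}, the time in $[S,T-S]$ spent outside the band is at most $C\Delta_j/y^2$. Hence $|\Omega_j|\le Cny+C\Delta_j/y^2$, and so
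\begin{equation}
\label{e:omega}
|\Omega_*|+\frac1m\sum_j|\Omega_j|\le Cn\eps_0^{1/3}.
\end{equation}

\medskip\noindent\textbf{The speedhold phases.} Let $\beta_j=\varphi''(V_j)/\varphi'(V_j)$. These numbers are not random, and $c\le\beta_j\le C$. Since $\varphi'\ge r_0$, Taylor's theorem on $[0,\bar v]$ gives
$$
|\log\varphi'(v_j)-\log\varphi'(V_j)-\beta_j\dot\xi_j|\le C\dot\xi_j^2\qquad\text{on }[S,T-S].
$$
By (\ref{e:rule}), the ratio $\varphi'(v_j)/\varphi'(v_*)$ has the same value at all times when both trains are in \textit{speedhold}. Put $f_j=\beta_j\xi_j-\beta_*\xi_*$. There is then a number $\alpha_j$ such that
$$
|\dot f_j-\alpha_j|\le C(\dot\xi_j^2+\dot\xi_*^2)\qquad\text{on }[S,T-S]\setminus(\Omega_j\cup\Omega_*).
$$
Suppose that $\alpha_j\ge0$. Otherwise apply the following argument to $-f_j$. We have
$$\int_0^{T-S}|\dot f_j|\,dt=f_j(T-S)+2\int_0^{T-S}(-\dot f_j)_+\,dt.$$
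On $[0,S]\cup\Omega_j\cup\Omega_*$ we estimate the last integral by the Cauchy--Schwarz inequality. Elsewhere we use $(-\dot f_j)_+\le C(\dot\xi_j^2+\dot\xi_*^2)$. With $\Delta_j'=\Delta_j+\Delta_*$, Lemma~\ref{l:cost} yields
$$
\int_0^{T-S}|\dot f_j|\,dt\le C\Big\{\sqrt{\Delta_j'}+\Delta_j'+\sqrt{(S+|\Omega_j|+|\Omega_*|)\,\Delta_j'}\Big\}.
$$
By (\ref{e:omega}) and the Cauchy--Schwarz inequality, the average of the right side over $j$ is at most $C(\sqrt{n\eps_0}+n\eps_0^{2/3})$.

\medskip\noindent\textbf{The possible arrays.} Let $\bfs$ be given by Lemma~\ref{l:sep}. Put $\zeta_k=\beta_*\xi_*(a_k)$ and $p_{j,k}=f_j(a_k)/\beta_j+s_{j,k}-\xi_j(a_k)$. The estimate above and Lemmas~\ref{l:cost} and~\ref{l:sep} show that
\begin{equation}
\label{e:dec}
s_{j,k}=\frac{\zeta_k}{\beta_j}+p_{j,k},\qquad\tv(\boldsymbol\zeta)\le Cn\sqrt{\eps_0},\qquad\frac1m\sum_j\tv(\boldsymbol p_j)\le Cn\big(\eps_0^{2/3}+\sqrt{\eps_0/n}\big).
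\end{equation}
Let ${\mathcal C}$ be the set of all separated arrays that satisfy (\ref{e:class}) and have a decomposition of the form (\ref{e:dec}). This set is not random. Apply (\ref{e:cover}) to $\boldsymbol p$, and apply it with one row to $\boldsymbol\zeta$. We find that Lemma~\ref{l:chain} may be used with
$$
d=C\big(\eps_0^{2/3}+\sqrt{\eps_0/n}+\sqrt{\eps_0}/m\big),\qquad R=Cn\sqrt{\eps_0}.
$$
For the three terms of $d$ we use the bounds $u_*\le1$, $u_*\le\sqrt R$ and $u_*\le\delta\sqrt m$ respectively. This gives
$$
d\,u_*\le C\big(\eps_0^{2/3}+\eps_0^{3/4}+\delta\sqrt{\eps_0}\big)\le C\sqrt{c_0}\,\delta^2,
$$
so (\ref{e:crit}) holds when $c_0$ is small. Our strategy has produced an array in ${\mathcal C}$ with $Z\ge\delta/2$. Such a strategy therefore exists with probability at most $2e^{-cn}$.

The bounds for $\Ex\,\ecw$ follow as before with the help of Theorem~\ref{th:det}. Finally, on the intersection of this good event with those of Theorem~\ref{th:main}, the ratio $\ecw/\eopt$ has the order of
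$$
\frac{\delta^3}\Phi=\max\Big\{1,\frac\delta{\delta^2+1/m+1/n}\Big\}.
$$
This is within a factor of three of the expression in the theorem.
\end{proof}

\begin{example}
\label{ex:2}
Take the train used in the examples of \cite{hkp}, with $r(v)=6.75\times10^{-3}+5\times10^{-5}v^2$, $H_a(v)=3/v$ and $H_b(v)=0.3$. Let $V_-=22$, $V_+=27$, $\tau=360$ and $\ell=2000$. Let $\gamma=\gamma_0=0.03$, which is a slope of about $0.3\%$. Then $r(22)=0.03095>\gamma$, $H_a(27)-r(27)>0.067>\gamma$ and $3\ell\le V_-\tau$, so these data satisfy our assumptions.

Choose a timetable as in Section~\ref{s:model}, with $m=n$ large and $\delta=n^{-1/2}$. The fleet must remove a total energy of $mn\delta=n^{3/2}$ from the peak intervals. On level tracks this increases its total consumption by an amount of order $\sqrt n$. On randomly undulating tracks, with probability at least $1-Ce^{-cn}$, the best common-weight strategy also costs an amount of order $\sqrt n$. With the same probability, the least additional energy for the entire fleet on those tracks lies between two positive constants that do not depend on $n$. $\hfill\Box$
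\end{example}

\section{Conclusions}
\label{s:con}

For small reductions on well-separated peak intervals, and under the assumptions of Section~\ref{s:model}, we have found the order of the least additional energy on randomly undulating tracks for every fleet size and every number of intervals. The hills reduce the level-track cost by an unbounded factor precisely when $m\delta$, $n\delta$ and $1/\delta$ all tend to infinity. The expected cost then falls with the size of the fleet and the length of the journey until it reaches order $\delta^4$, which no strategy can improve. The relation (\ref{e:rule}) was derived in \cite{hkp} for level track, and our results do not contradict it there. They show that on graded track common-weight strategies need not come within any constant factor of the least additional energy.

We have not optimized the constants, and we make no claim about the size of the gain on a short journey with a few peak intervals. Our analysis does not cover adjacent peak intervals, steep gradients, or trains that share a line and so meet the same hills. It would also be interesting to know whether $\delta^{-4}\,\Ex\,\eopt$ converges, for a periodic timetable with identical journeys and gradient magnitudes, when $m,n\to\infty$ and then $\delta\to0$.

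\end{document}
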